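# A Short Proof of the Expressiveness Hierarchy for Subgraph GNNs via Cycles Avoiding the Marked Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Feng, Du, He and Wang (2023) showed that Subgraph Weisfeiler-Lehman tests (SWL), which model node-based subgraph GNNs, form exactly six expressiveness classes. They also placed these classes relative to the 2-FWL test and two localized versions of it. Their separations rest on two families of pebbling games and a structure theory for Fürer graphs. This paper gives a short, self-contained proof of the entire hierarchy that uses no games. The main observation is that a *single invariant* yields every indistinguishability result: the colors in a subgraph do not change when the graph is twisted along a cycle that *avoids the marked node*. Each aggregation preserves this invariant under an elementary connectivity condition on the base graph. A dictionary between aggregations and matrix operations supplies the rest, so that each of the six counterexamples is verified by one formula and one connectivity check.

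## 1. Introduction

A node-based subgraph GNN makes one copy of the input graph for each node, marks that node, and passes messages within and across the copies. Many ways to exchange and pool these messages have been proposed (Bevilacqua et al., 2022; Qian et al., 2022; Frasca et al., 2022). Zhang et al. (2023) compared them by showing that the associated color refinement algorithms fall into six classes. They then determined every relation among these classes and three Folklore WL (FWL) tests.

The hard part of their theorem is that the classes differ. The original proof translates each algorithm into a game on two graphs, reduces it to a second game on a base graph, and analyzes both players' strategies on eight base graphs. Later approaches through homomorphism counts (Zhang et al., 2024; Zhou and Zhang, 2024) also pass through games. This suggests a question: *is there one reason, visible in the update rules, why the weaker algorithm fails in every case?*

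**One invariant for all lower bounds.** We show that there is. Two Fürer graphs differ by a twist at one base edge, and the twist can be moved by isomorphisms. We always put it on a cycle avoiding the base vertex of the marked node. An induction on the number of iterations, with a few lines per aggregation, shows that the twist goes unnoticed (Theorem 4.4).

**Matrix identities for the rest.** Each algorithm corresponds to the smallest space of matrices closed under certain operations. The six classes and all inclusions follow from a few identities (Theorem 3.3). To show that an algorithm *does* distinguish two Fürer graphs, we write a homomorphism count using its operations.

**Scope.** We prove Corollary 4.7, Theorem 5.2 and Theorem 7.1 of Zhang et al. (2023) in full, with connected, uncolored, simple counterexamples. We also recover their Proposition 4.2 on the optimality of node marking. Only elementary linear algebra is assumed. Known ingredients are reproved here and credited in Sections 6 and 7.

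## 2. Subgraph and Folklore Weisfeiler-Lehman Tests

**Notations.** Input graphs $G=(\mathcal V_G,\mathcal E_G)$ are finite, simple, undirected and connected. We write $uv$ for the edge $\{u,v\}$, $\mathcal N(v)$ for the set of neighbors of $v$, and $\mathcal N^1(v)=\mathcal N(v)\cup\{v\}$. Multisets are written $\{\!\{\ \}\!\}$. The adjacency, identity and all-ones matrices are $A$, $I$ and $J$, and $B=I+A$. The entrywise product is $\circ$.

Every test colors ordered pairs of vertices. The color $\chi^{(t+1)}(u,v)$ consists of $\chi^{(t)}(u,v)$ together with certain *aggregations* of $\chi=\chi^{(t)}$, chosen from Table 1. The last column of the table is explained in Section 3.

**Table 1.** Aggregations and their matrix operations. Here $\mathsf{walk}(\mathcal S)=\{\!\{(\chi(u,w),\chi(w,v)):w\in\mathcal S\}\!\}$.

| Aggregation | Value at $(u,v)$ | Operation on $M$ (and $N$) |
|---|---|---|
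| $\mathsf P_{uu}$ | $\chi(u,u)$ | $(I\circ M)J$ |
| $\mathsf P_{vv}$ | $\chi(v,v)$ | $J(I\circ M)$ |
| $\mathsf P_{vu}$ | $\chi(v,u)$ | $M^\top$ |
| $\mathsf G_u$ | $\{\!\{\chi(u,w):w\in\mathcal V\}\!\}$ | $MJ$ |
| $\mathsf G_v$ | $\{\!\{\chi(w,v):w\in\mathcal V\}\!\}$ | $JM$ |
| $\mathsf L_u$ | $\{\!\{\chi(u,w):w\in\mathcal N(v)\}\!\}$ | $MA$ |
| $\mathsf L_v$ | $\{\!\{\chi(w,v):w\in\mathcal N(u)\}\!\}$ | $AM$ |
| $\mathsf{LFWL(2)}$ | $\mathsf{walk}(\mathcal N^1(v))$ | $M(B\circ N)$ |
| $\mathsf{SLFWL(2)}$ | $\mathsf{walk}(\mathcal N^1(u)\cup\mathcal N^1(v))$ | $(B\circ M)N+M(B\circ N)-(B\circ M)(B\circ N)$ |
| $\mathsf{FWL(2)}$ | $\mathsf{walk}(\mathcal V)$ | $MN$ |

To compare $G$ and $H$, we iterate until the partition of $\Omega=\mathcal V_G^2\sqcup\mathcal V_H^2$ into color classes stops changing, and then pool the colors of each graph. Call the value of $\mathsf G_u$ the *row* of $u$, and the value of $\mathsf G_v$ the *column* of $v$. Then $\mathsf{VS}$ pooling returns the multiset of rows, $\mathsf{SV}$ pooling returns the multiset of columns, and *flat* pooling returns the multiset of all colors. The test *distinguishes* $G$ and $H$ if its two outputs differ.

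**Definition 2.1.** Let $\mathcal A$ be a subset of the first seven aggregations and let $\mathsf{Pool}\in\{\mathsf{VS},\mathsf{SV}\}$. The node marking SWL test $\mathsf A(\mathcal A,\mathsf{Pool})$ uses these aggregations and this pooling. Its initial color records whether $u=v$. We set

$$
\begin{aligned}
\mathsf{SWL(Pool)}&=\mathsf A(\{\mathsf L_u\},\mathsf{Pool}), &\mathsf{GSWL}&=\mathsf A(\{\mathsf L_u,\mathsf G_v\},\mathsf{VS}),\\
\mathsf{PSWL(Pool)}&=\mathsf A(\{\mathsf L_u,\mathsf P_{vv}\},\mathsf{Pool}), &\mathsf{SSWL}&=\mathsf A(\{\mathsf L_u,\mathsf L_v\},\mathsf{VS}).
\end{aligned}
$$

Each of the three FWL-type tests uses the aggregation bearing its name and flat pooling. Its initial color records whether $u,v$ are equal, adjacent, or neither.

**Definition 2.2.** We write $\mathsf A_1\preceq\mathsf A_2$ if $\mathsf A_2$ distinguishes every pair of graphs that $\mathsf A_1$ does. We write $\mathsf A_1\simeq\mathsf A_2$ if the converse also holds, and $\mathsf A_1\prec\mathsf A_2$ if the converse fails. If neither direction holds, we write $\mathsf A_1\nsim\mathsf A_2$.

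## 3. Expressiveness and Hierarchy via Matrix Algebras

This section establishes the inclusions, with proofs in Appendix A. All tests distinguish graphs of different orders, so we fix $G$ and $H$ with $n$ vertices each.

A *matrix* will mean a function $\Omega\to\mathbb R$, that is, one matrix for each graph, with operations carried out in each graph separately. An *algebra* is a linear space of matrices that contains $J$ and is closed under $\circ$. The *algebra of a test* consists of the matrices that are constant on its stable color classes.

**Lemma 3.1.** The algebra of a test is the smallest algebra that contains $I$ (and $A$, for FWL-type tests) and is closed under the test's operations in Table 1.

The comparison of tests thus becomes a comparison of closure properties.

**Lemma 3.2.** For the algebra of any test, the following hold:

- (a) Closure under $\mathsf L_u$ implies closure under $\mathsf G_u$, which implies closure under $\mathsf P_{uu}$. The same is true of $\mathsf L_v,\mathsf G_v,\mathsf P_{vv}$.
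- (b) Given closure under $\mathsf G_u$, $\mathsf{VS}$ pooling distinguishes $G$ and $H$ if and only if flat pooling does. The same is true of $\mathsf G_v$ and $\mathsf{SV}$.

These two lemmas give the first half of the hierarchy.

**Theorem 3.3** (Zhang et al., 2023, Corollary 4.7 and Theorem 5.2). Every test $\mathsf A(\mathcal A,\mathsf{Pool})$ with $\mathcal A\cap\{\mathsf L_u,\mathsf L_v\}\ne\emptyset$ is equivalent to one of $\mathsf{SWL(VS)}$, $\mathsf{SWL(SV)}$, $\mathsf{PSWL(VS)}$, $\mathsf{PSWL(SV)}$, $\mathsf{GSWL}$ and $\mathsf{SSWL}$. Moreover, $\mathsf A_1\preceq\mathsf A_2$ for each arrow $\mathsf A_1\to\mathsf A_2$ in Figure 1.

```
SWL(VS) ----> SWL(SV)
   |             |
   v             v
PSWL(VS) ---> PSWL(SV) ---> GSWL ---> SSWL
   |                                   |
   v                                   v
LFWL(2) --------------------------> SLFWL(2) ---> FWL(2)
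```

**Figure 1.** The nine tests. Each arrow points to the stronger one.

## 4. Hiding a Twist on a Cycle

We now develop the tool behind all the separations, with proofs in Appendix B. A *base graph* is a connected graph $F$ of minimum degree at least two such that $F-a$ contains a cycle for every vertex $a$.

**Definition 4.1** (Fürer graphs; Cai et al., 1992; Fürer, 2001). For $a\in\mathcal V_F$, the *fiber* $X_a$ is the space of $\mathbb F_2$-vectors of even weight indexed by the edges at $a$. Given $\tau:\mathcal E_F\to\mathbb F_2$, form a graph on the disjoint union of the fibers by joining $x\in X_a$ and $y\in X_b$ whenever

$$ab\in\mathcal E_F\quad\text{and}\quad x_{ab}+y_{ab}=\tau(ab).$$

This graph is denoted $G(F)$ if $\tau=0$, and $H_e(F)$ if $\tau$ is the indicator of an edge $e$, called the *twist*.

For $S\subseteq\mathcal V_F$, an *$S$-region* is a class of the equivalence relation on $\mathcal E_F$ generated by sharing an endpoint outside $S$. A region therefore consists either of all edges touching one component of $F-S$, or of a single edge inside $S$. We need three standard facts, in which $\hom(F,G)$ is the number of homomorphisms from $F$ to $G$.

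**Lemma 4.2.** For every base graph $F$, the following hold:

- (a) $G(F)$ and $H_e(F)$ are connected.
- (b) If $e$ and $f$ lie in the same $S$-region, some isomorphism $H_e(F)\to H_f(F)$ maps every fiber to itself and fixes $X_s$ pointwise for all $s\in S$.
- (c) $\hom(F,G(F))>\hom(F,H_e(F))$ (Roberson, 2022).

Taking $S=\emptyset$ in (b) shows that all $H_e(F)$ are isomorphic, so we may write $H(F)$. By (c), any test whose output determines $\hom(F,\cdot)$ distinguishes $G(F)$ from $H(F)$. The next definition handles the opposite direction for all tests at once.

**Definition 4.3** (Hiding set). For $a,b\in\mathcal V_F$, possibly equal, let $W(a,b)$ be the union of the $\{a,b\}$-regions that contain a cycle avoiding $a$.

Consider the following conditions on $F$:

- **(C1)** For every $b$, some component of $F-b$ contains two vertex-disjoint cycles.
- **(C2)** $W(b,b)=\mathcal E_F$ for every $b$.
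- **(C3)** $F$ has no cut vertex.
- **(C4)** $W(a,b)=W(b,a)$ for all $a,b$.
- **(C5)** $W(c,b)=\mathcal E_F\setminus\{bc\}$ whenever $c\in\mathcal N^1(b)$. (No edge is removed if $b=c$.)

**Theorem 4.4.** Let $F$ be a base graph. Then $G(F)$ and $H(F)$ are not distinguished by:

- $\mathsf{SWL(SV)}$, if (C1) holds;
- $\mathsf{PSWL(SV)}$, if (C1) and (C2) hold;
- $\mathsf{GSWL}$, if (C3) holds;
- $\mathsf{SSWL}$, if (C4) holds;
- $\mathsf{LFWL(2)}$, if (C5) holds;
- $\mathsf{SLFWL(2)}$, if (C4) and (C5) hold.

All six items follow from one invariant: *a twist in $W(a,b)$ changes no color on $X_a\times X_b$.* The aggregation $\mathsf L_u$ always preserves it. This aggregation inspects one base edge at a time, and the twist can step aside to another edge of its cycle. The five conditions take care of $\mathsf{SV}$ pooling, $\mathsf P_{vv}$, $\mathsf G_v$, $\mathsf P_{vu}$ and the localized Folklore aggregation, in that order.

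## 5. Strict Separation Results

We can now state the second half of the hierarchy.

**Theorem 5.1** (Zhang et al., 2023, Theorem 7.1). All ten arrows in Figure 1 are strict, and the remaining pairs of tests not joined by a directed path are incomparable. Explicitly:

- $\mathsf{SWL(VS)}\prec\mathsf{SWL(SV)}$ and $\mathsf{PSWL(VS)}\prec\mathsf{PSWL(SV)}$;
- $\mathsf{SWL(VS)}\prec\mathsf{PSWL(VS)}$ and $\mathsf{SWL(SV)}\prec\mathsf{PSWL(SV)}$;
- $\mathsf{PSWL(SV)}\prec\mathsf{GSWL}\prec\mathsf{SSWL}\prec\mathsf{SLFWL(2)}$;
- $\mathsf{PSWL(VS)}\prec\mathsf{LFWL(2)}\prec\mathsf{SLFWL(2)}\prec\mathsf{FWL(2)}$;
- $\mathsf{SWL(SV)}\nsim\mathsf{PSWL(VS)}$;
- $\mathsf{LFWL(2)}\nsim\mathsf A$ for $\mathsf A\in\{\mathsf{SWL(SV)},\mathsf{PSWL(SV)},\mathsf{GSWL},\mathsf{SSWL}\}$.

Six base graphs suffice. Let $\Theta$ consist of a 4-cycle $s\,m\,s'\,m'$ and a path $s\,p\,r\,p'\,s'$, and call $r$ its *root*.

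- $F_1$: two copies of $\Theta$ sharing their root.
- $F_2$: three disjoint triangles, with one vertex from each joined into a central triangle.
- $F_3$: three disjoint copies of $\Theta$, with their roots joined into a central triangle.
- $F_4$: two disjoint triangles joined by two disjoint edges.
- $F_5$: three *corners*, every two joined by an edge and by a path of length two.
- $F_6$: three *corners*, every two joined by two paths of length two.

To express their homomorphism counts, put

$$T=A\circ A^2,\qquad Q=A^2\circ A^2,\qquad K=(QA^2)\circ A^2,\qquad k(v)=\sum_u K(u,v).$$

Let $D_\triangle$ and $D_\Theta$ be the diagonal matrices with entries $A^3(v,v)$ and $k(v)$, respectively.

**Lemma 5.2.** Each $F_i$ is a base graph with the homomorphism count shown in Table 2. The graphs $G(F_i)$ and $H(F_i)$ are distinguished by the test in the third column, but not by the test in the fourth.

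**Table 2.** The six counterexamples.

| Base graph | $\hom(F_i,\cdot)$ | Succeeds | Fails | Conditions used |
|---|---|---|---|---|
| $F_1$ | $\sum_v k(v)^2$ | $\mathsf{SWL(SV)}$ | $\mathsf{LFWL(2)}$ | (C5) |
| $F_2$ | $\operatorname{tr}((AD_\triangle)^3)$ | $\mathsf{PSWL(VS)}$ | $\mathsf{SWL(SV)}$ | (C1) |
| $F_3$ | $\operatorname{tr}((AD_\Theta)^3)$ | $\mathsf{GSWL}$ | $\mathsf{PSWL(SV)}$ | (C1), (C2) |
| $F_4$ | $\operatorname{tr}((TA)^2)$ | $\mathsf{SSWL}$ | $\mathsf{GSWL}$ | (C3) |
| $F_5$ | $\operatorname{tr}(T^3)$ | $\mathsf{LFWL(2)}$ | $\mathsf{SSWL}$ | (C4) |
| $F_6$ | $\operatorname{tr}(Q^3)$ | $\mathsf{FWL(2)}$ | $\mathsf{SLFWL(2)}$ | (C4), (C5) |

Appendix C verifies the table and deduces Theorem 5.1.

## 6. Discussions with prior works

**Discussions with Zhang et al. (2023).** The hierarchy is their result, as is the plan of separating its classes by Fürer graphs. Our regions are their "connected components" of edges. The graphs $F_5$ and $F_6$ come from their paper, and the other four are variations on their examples. What is new is the common invariant of Theorem 4.4 and the resulting conditions (C1)–(C5). Together with Lemma 4.2(c), this removes four parts of their argument:

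- The equivalence between tests and pebbling games (their Appendix E) is not needed, since the induction runs on colors.
- The classification of isomorphisms between twisted graphs (Appendix F.1) gives way to the single coordinate flip behind Lemma 4.2(b).
- The auxiliary chains and the simplified game (Appendix F.2) are not needed, since no test has to recognize the fibers.
- The strategy analysis on eight graphs (Appendix F.3) is replaced by Table 2. In particular, we never have to argue that a player's move is optimal.

**Discussions with Zhang et al. (2024) and Zhou and Zhang (2024).** These are the closest later works that we know. The first characterizes the patterns counted by four of the nine classes, namely $\mathsf{SWL(VS)}$, $\mathsf{SSWL}$, $\mathsf{SLFWL(2)}$ and $\mathsf{FWL(2)}$, and so reproves their separation. Its proof uses tree decompositions, ear decompositions and pebbling games. It shows in particular that $\mathsf{SWL(VS)}$ counts $F$ exactly when deleting some vertex of $F$ leaves a forest. Our invariant takes this obstruction and shows that it also defeats the stronger tests.

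The second work characterizes a broad family of Folklore-type tests by a Cops-Robber game, which must then be solved on each pattern. That family omits the sparse WL tests of Morris et al. (2020), whose two-dimensional local version is equivalent to $\mathsf{SSWL}$. Both works obtain exact characterizations, which we do not attempt. The hierarchy needs only sufficient conditions, and this is one reason the present proof is short.

## 7. Related Work

**Fürer graphs and homomorphism counts.** Moving a twist along a path goes back to Cai et al. (1992) and Fürer (2001). Placing it according to a robber's escape strategy appears in Dawar and Richerby (2007), and the sets $W(a,b)$ resemble the havens of Seymour and Thomas (1993). Lemma 4.2(c) and its proof are due to Roberson (2022). Neuen (2023) and Zhang et al. (2024) used this homomorphism gap in the study of WL tests.

**Matrix descriptions of color refinement.** Viewing stable colorings as algebras originates with Weisfeiler and Leman (1968), and Geerts (2021) studied the distinguishing power of restricted sets of matrix operations. Writing $J$ as a matrix polynomial is an idea of Hoffman (1963). Rattan and Seppelt (2023) showed that node marking determines the spectral projections of the Laplacian, and Lemma 3.2(a) uses the projection onto the kernel. The calculus of homomorphism matrices behind Table 2 is standard; see Mančinska and Roberson (2020).

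## 8. Conclusion

The hierarchy of subgraph GNNs follows from two elementary principles. Closure under matrix operations explains what each test can compute. A twist on a cycle avoiding the marked node explains what it misses.

### 8.1 Open directions

**Regarding higher-order tests.** With several marked nodes, the natural hiding place is a cycle avoiding all of them. We do not know whether this choice is enough to separate all higher-order cross-graph aggregation schemes of different power.

# Appendix

The proofs come in three parts:

- Appendix A proves the classification and the inclusions.
- Appendix B proves the facts about Fürer graphs and the invariant.
- Appendix C checks the six counterexamples and completes the hierarchy.

## A. Proof of Theorems in Section 3

**Proof of Lemma 3.1.** An algebra partitions $\Omega$ by grouping the pairs on which all its members agree. By polynomial interpolation it contains the indicator of each class. Algebras therefore correspond to partitions, and larger algebras to finer partitions.

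Call a partition *stable* for an aggregation if, with the classes as colors, pairs in the same class receive the same value. Applied to class indicators, the operation in Table 1 returns the multiplicity of a given color, or pair of colors, in that value. By linearity or bilinearity, a partition is stable exactly when its algebra is closed under the operation.

The final partition of a test is stable and refines the initial one. By induction on $t$, any partition with these two properties refines that of every $\chi^{(t)}$. So the final partition is the coarsest such partition. ∎

**Proof of Lemma 3.2.** We treat the statements about $u$, since those about $v$ are their transposes.

(a) Let $\Lambda$ be the Laplacian. Since $M\Lambda=M\circ(JA)-MA$, closure under $\mathsf L_u$ gives closure under right multiplication by every polynomial in $\Lambda$. Choose a polynomial $q$ with $q(0)=n$ that vanishes at all nonzero Laplacian eigenvalues of $G$ and $H$. In a connected graph, the symmetric matrix $\Lambda$ has the constant vectors as its kernel. Hence $q(\Lambda)=J$, which gives closure under $\mathsf G_u$. Finally, $\mathsf P_{uu}$ is $\mathsf G_u$ applied to $I\circ M$.

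(b) The multiset of rows determines the multiset of all colors. Conversely, the latter determines the multiset of diagonal colors, because the initial color records equality. By stability for $\mathsf G_u$, the color of $(u,u)$ determines the row of $u$. ∎

**Proof of Theorem 3.3.** Write $\mathcal M_{\mathsf A}$ for the algebra of a test $\mathsf A$, which does not depend on the pooling.

*Classification.* Exchanging $u$ with $v$ and $\mathsf{VS}$ with $\mathsf{SV}$ gives an equivalent test, so assume $\mathsf L_u\in\mathcal A$. The transpose of $\mathcal M_{\mathsf{SSWL}}$ is also an algebra containing $I$ and closed under $\mathsf L_u,\mathsf L_v$. By minimality and dimension, it equals $\mathcal M_{\mathsf{SSWL}}$. With Lemma 3.2(a), this shows that $\mathcal M_{\mathsf{SSWL}}$ is closed under all seven SWL operations. Since $AM=(M^\top A)^\top$, we obtain:

$$\text{if }\mathcal A\text{ contains }\mathsf L_v\text{ or }\mathsf P_{vu},\text{ its algebra is }\mathcal M_{\mathsf{SSWL}}.\tag{1}$$

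Otherwise, Lemma 3.2(a) lets us discard $\mathsf G_u$ and $\mathsf P_{uu}$, and also $\mathsf P_{vv}$ if $\mathsf G_v$ is present. This leaves the scheme of $\mathsf{SWL}$, $\mathsf{PSWL}$ or $\mathsf{GSWL}$. For the algebras of $\mathsf{GSWL}$ and $\mathsf{SSWL}$, both poolings are equivalent to flat pooling by Lemma 3.2. Only the six listed tests remain.

*Inclusions.* Lemmas 3.1 and 3.2(a) give

$$\mathcal M_{\mathsf{SWL}}\subseteq\mathcal M_{\mathsf{PSWL}}\subseteq\mathcal M_{\mathsf{GSWL}}\subseteq\mathcal M_{\mathsf{SSWL}}.$$

Call $N$ *local* if $N=B\circ N$; examples are $A$ and $I\circ M$. The $\mathsf{LFWL(2)}$ operation returns $MN$ when $N$ is local. The $\mathsf{SLFWL(2)}$ operation returns $MN$ when either factor is local. The algebra of $\mathsf{FWL(2)}$ contains $B$ and is closed under all products. Therefore

$$\mathcal M_{\mathsf{PSWL}}\subseteq\mathcal M_{\mathsf{LFWL(2)}}\subseteq\mathcal M_{\mathsf{SLFWL(2)}}\subseteq\mathcal M_{\mathsf{FWL(2)}},\qquad\mathcal M_{\mathsf{SSWL}}\subseteq\mathcal M_{\mathsf{SLFWL(2)}}.$$

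For a fixed pooling, a finer partition distinguishes $G$ and $H$ whenever a coarser one does. All these algebras are closed under $\mathsf L_u$, so $\mathsf{VS}$ is equivalent to flat pooling throughout. The $\mathsf{SV}$ output always determines the flat output, and the two are equivalent for $\mathsf{GSWL}$. This yields every arrow. ∎

**Remark A.1** (Other policies). Zhang et al. (2023) also allow initial colors that depend only on distance, and local aggregation within node-deleted subgraphs or $h$-hop ego networks. Let $\Pi$ indicate $u\ne v$ in the first case and $\operatorname{dis}(u,v)\le h$ in the second. The local operations then become $\Pi\circ((\Pi\circ M)A)$ and $\Pi\circ(A(\Pi\circ M))$. If $\mathsf L_u\in\mathcal A$, the node marking algebra contains all powers of $A$, hence every function of distance, including $\Pi$. Its partition thus refines the other initial colorings and is stable for the modified aggregations in $\mathcal A$. So node marking is at least as powerful as each of these policies.

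## B. Proof of Theorems in Section 4

Throughout this appendix, we write $G=G(F)$ and $H_e=H_e(F)$.

### B.1 Fürer graphs

**Proof of Lemma 4.2.** (a) Since $F$ is not itself a cycle, it has a vertex $c$ of degree at least three. As all degrees are at least two, each coordinate takes both values on its fiber. So every vertex of $X_a$ has a neighbor in $X_b$ whenever $ab\in\mathcal E_F$, and every vertex has a path to $X_c$. Two vectors of $X_c$ differing in exactly two coordinates agree in a third coordinate $cb$, so they have a common neighbor in $X_b$. Such steps connect all of $X_c$.

(b) It suffices to treat distinct edges $e,f$ sharing an endpoint $c\notin S$. Flip coordinates $e$ and $f$ of every vector in $X_c$, and fix all other vertices. This preserves even weight and changes the sum $x_g+y_g$ in Definition 4.1 exactly for $g\in\{e,f\}$. It therefore maps $H_e$ isomorphically onto $H_f$.

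(c) A homomorphism from $F$ to a Fürer graph projects to a homomorphism $\varphi:F\to F$. Those with a given projection $\varphi$ are the choices of vectors $x^a\in X_{\varphi(a)}$ that satisfy

$$x^a_{\varphi(ab)}+x^b_{\varphi(ab)}=\tau(\varphi(ab))\qquad\text{for all }ab\in\mathcal E_F.$$

This is a linear system over $\mathbb F_2$, and the system for $G$ is the homogeneous version of the system for $H_e$. The former thus has at least one solution, and at least as many as the latter. For $\varphi=\mathrm{id}$ the system for $H_e$ has none, since all $x^a$ have even weight and the equations sum to $0=1$. ∎

### B.2 The invariant

**Proof of Theorem 4.4.** We first note two properties of the hiding sets:

$$ab\notin W(a,b),\qquad\text{and every cycle avoiding }a\text{ lies in }W(a,b).\tag{2}$$

The first holds because an edge $ab$ is a region by itself. The second holds because such a cycle has at most one vertex in $\{a,b\}$, so it lies in a single region.

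Fix one of the six tests and assume its conditions. For $\mathsf{SSWL}$ we use the scheme $\{\mathsf L_u,\mathsf P_{vu}\}$, which is equivalent by (1). The graphs $G$ and $H_e$ have the same vertex set. We prove by induction on $t$ that

$$\chi^{(t)}_{G}(x,y)=\chi^{(t)}_{H_e}(x,y)\qquad\text{for all }a,b\in\mathcal V_F,\ x\in X_a,\ y\in X_b,\ e\in W(a,b).\tag{3}$$

For $t=0$ this holds because $e\ne ab$.

*Induction step.* Fix $x,y,e$ as in (3). Let $R$ be the $\{a,b\}$-region of $e$, and let $C\subseteq R$ be a cycle avoiding $a$. Split each aggregated multiset at $(x,y)$ into *pieces* according to the fiber $X_c$ that contains the running vertex $z$. By Lemma 4.2(b), a piece is the same in $H_e$ and $H_f$ for every $f\in R$. We may therefore choose $f$ *separately for each piece*, and compare $H_f$ with $G$ term by term using the induction hypothesis.

- **$\mathsf L_u$.** The piece is $\{\!\{\chi(x,z):z\in X_c\cap\mathcal N(y)\}\!\}$. Choose $f\in C\setminus\{bc\}$. The range of $z$ is the same in $H_f$ and $G$ because $f\ne bc$. The colors agree because $f\in W(a,c)$ by (2).

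- **$\mathsf P_{vv}$.** By (C2), $e\in W(b,b)$, so $\chi(y,y)$ agrees.

- **$\mathsf P_{vu}$.** By (C4), $e\in W(b,a)$, so $\chi(y,x)$ agrees.

- **$\mathsf G_v$.** The piece $\{\!\{\chi(z,y):z\in X_c\}\!\}$ does not involve $x$, so $f$ may be any edge in the $\{b\}$-region of $e$. By (C3), this region is all of $\mathcal E_F$. Choose $f$ on a cycle avoiding $c$. Then $f\in W(c,b)$ by (2).

- **$\mathsf{LFWL(2)}$.** The piece is empty unless $c\in\mathcal N^1(b)$. Choose $f\in C\setminus\{bc\}$. By (2) and (C5), $f\in W(a,c)\cap W(c,b)$, so both $\chi(x,z)$ and $\chi(z,y)$ agree. Also $f\notin\{ac,bc\}$, so the range of $z$ is the same.

- **$\mathsf{SLFWL(2)}$.** If $c\in\mathcal N^1(b)$, argue as in the previous item. Otherwise the piece is empty unless $c\in\mathcal N^1(a)$. By (C4), $R$ also contains a cycle $C'$ avoiding $b$. Choose $f\in C'\setminus\{ac\}$. Then $f\in W(c,a)\cap W(b,c)$ by (C5) and (2). By (C4) this set equals $W(a,c)\cap W(c,b)$, and we conclude as before.

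This proves (3) for all $t$.

*Pooling.* By Lemma 4.2(b) with $S=\emptyset$, the multiset of rows of the vertices in one fiber of $H_e$ does not depend on $e$, and neither does the multiset of columns. We may thus choose $e$ separately for each fiber.

For the rows over $X_a$, take $e$ on a cycle avoiding $a$. By (2) and (3), each $x\in X_a$ has the same row in $G$ and $H_e$. Hence the $\mathsf{VS}$ outputs agree, and so do the flat outputs.

For the columns over $X_b$, assume (C1) and take $e$ in a $\{b\}$-region containing two vertex-disjoint cycles. Fix $y\in X_b$ and $c\in\mathcal V_F$. One of the two cycles avoids $c$; let $f$ be an edge of it. The piece $\{\!\{\chi(z,y):z\in X_c\}\!\}$ is the same in $H_e$ and $H_f$ by Lemma 4.2(b), and the same in $H_f$ and $G$ by (2) and (3). So $y$ has the same column in $G$ and $H_e$, and the $\mathsf{SV}$ outputs agree. ∎

## C. Proof of Separation Results (Theorem 5.1)

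**Proof of Lemma 5.2.** Each $F_i$ is connected with minimum degree two. The first four contain two disjoint cycles. In $F_5$ and $F_6$ each pair of corners spans a cycle, and no vertex lies on all three of these cycles. So all six are base graphs.

*The formulas.* Matrix products compose patterns in series, and entrywise products compose them in parallel. Thus $T(u,v)$ counts homomorphisms of a triangle with two vertices sent to $u,v$, and $Q(u,v)$ counts those of a 4-cycle with opposite vertices sent to $u,v$. Likewise, $K(u,v)$ counts those of $\Theta$ with $s\mapsto u$ and $r\mapsto v$, so $k(v)$ counts those with $r\mapsto v$. The second column of Table 2 follows.

*The tests that succeed.* If $M$ lies in the algebra of a test, equal outputs force equal entry sums of $M$, and equal traces by considering $I\circ M$. With $\mathsf{SV}$ pooling they also force equal multisets of column sums. The matrices $A^3,T,Q,K$ are built from $I$ using $\circ$ and right multiplication by $A$, so they lie in the algebras of all nine tests.

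- $F_1$: the numbers $k(v)$ are the column sums of $K$.
- $F_2$: since $MD_\triangle=M\circ(J(I\circ A^3))$, we have $(AD_\triangle)^3\in\mathcal M_{\mathsf{PSWL}}$.
- $F_3$: since $MD_\Theta=M\circ(JK)$, we have $(AD_\Theta)^3\in\mathcal M_{\mathsf{GSWL}}$.
- $F_4$: the trace of $(TA)^2$ is the entry sum of $(TA)\circ(AT)\in\mathcal M_{\mathsf{SSWL}}$.
- $F_5$: since $T=B\circ T$, we have $T^3\in\mathcal M_{\mathsf{LFWL(2)}}$.
- $F_6$: we have $Q^3\in\mathcal M_{\mathsf{FWL(2)}}$.

In each case, equal outputs would contradict Lemma 4.2(c).

*The tests that fail.* We check the conditions of Theorem 4.4.

- **$F_1$ satisfies (C5).** Let $S=\{b,c\}$ be a single vertex or the ends of an edge, so that $S$ lies in one copy of $\Theta$. It suffices to find a cycle in every component of $F_1-S$. The graph $\Theta-S$ is connected: $\Theta$ has no cut vertex, and up to symmetry the only edges to inspect are $rp$, $ps$ and $sm$. If $r\notin S$, then $F_1-S$ is connected and contains the other copy of $\Theta$. If $r\in S$, then $S$ misses both 4-cycles, and each of the two components contains one.

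- **$F_2$ and $F_3$ satisfy (C1).** A vertex $b$ lies in only one of the three attached graphs. The other two are disjoint, contain cycles, and are joined by an edge.

- **$F_3$ satisfies (C2).** If $b$ is not a root, $F_3-b$ is connected. If $b$ is a root, $F_3-b$ has two components. In both cases every component contains a 4-cycle.

- **$F_4$ satisfies (C3).** It has a Hamiltonian cycle.

- **$F_5$ and $F_6$ satisfy (C4).** Unless $a,b$ are distinct corners, deleting them leaves a connected graph: the surviving corners stay connected, and every other surviving vertex is adjacent to one of them. If $a,b$ are distinct corners, all regions but one are paths. So in every case exactly one $\{a,b\}$-region contains a cycle. By (2), it equals both $W(a,b)$ and $W(b,a)$.

- **$F_6$ satisfies (C5).** Its corners are nonadjacent. For $c\in\mathcal N^1(b)$, the graph $F_6-\{b,c\}$ is therefore connected, and the region just found is $\mathcal E_{F_6}\setminus\{bc\}$. ∎

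**Proof of Theorem 5.1.** All six pairs are connected graphs by Lemma 4.2(a). By Theorem 3.3, each row of Table 2 gives $\mathsf A_1\not\preceq\mathsf A_2$ whenever, in the order of Figure 1, $\mathsf A_1$ is at least the test that succeeds and $\mathsf A_2$ is at most the test that fails. Consequently:

- $F_1$ gives $\mathsf{SWL(VS)}\prec\mathsf{SWL(SV)}$, $\mathsf{PSWL(VS)}\prec\mathsf{PSWL(SV)}$ and $\mathsf{LFWL(2)}\prec\mathsf{SLFWL(2)}$.
- $F_2$ gives $\mathsf{SWL(VS)}\prec\mathsf{PSWL(VS)}$ and $\mathsf{SWL(SV)}\prec\mathsf{PSWL(SV)}$.
- $F_3$ and $F_4$ give $\mathsf{PSWL(SV)}\prec\mathsf{GSWL}\prec\mathsf{SSWL}$.
- $F_5$ gives $\mathsf{PSWL(VS)}\prec\mathsf{LFWL(2)}$ and $\mathsf{SSWL}\prec\mathsf{SLFWL(2)}$.
- $F_6$ gives $\mathsf{SLFWL(2)}\prec\mathsf{FWL(2)}$.
- $F_1$ and $F_2$ together give $\mathsf{SWL(SV)}\nsim\mathsf{PSWL(VS)}$.
- $F_1$ and $F_5$ together give $\mathsf{LFWL(2)}\nsim\mathsf A$ whenever $\mathsf{SWL(SV)}\preceq\mathsf A\preceq\mathsf{SSWL}$.

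These are all the relations claimed. ∎
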